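# On the Minimum Backlog of Feedback Codes over Finite-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time traffic is judged by the amount of data awaiting delivery, yet queueing studies of noisy links usually begin by fixing a coding scheme. This article characterizes the smallest backlog achievable by any code when channel outputs are fed back without noise. Two classes of finite-state channels with input-independent transitions are treated. In the first, the state is known and every state has positive capacity; this includes every discrete memoryless channel of positive capacity. The second consists of Gilbert-Elliott type channels with a hidden state and a conditional crossover probability bounded below one half.

The governing object is the Lindley queue served by the information density. With high probability, no code beats this queue by more than a logarithmic term, plus one such term per wrongly decoded bit. An explicit code comes within a logarithmic term of it for any known arrival law, although the receiver does not observe the arrival times. On Gilbert-Elliott type channels the queue does not depend on the code, so this code is nearly optimal path by path. If the states of such a channel last on the order of $N$ symbols and all have crossover probability below one half, state information is worth only $O(\log N)$ bits of backlog over horizons of order $N$. Finally, consider i.i.d. or periodic arrivals whose rate $R$ approaches the capacity $C$. Under moment, mixing and reliability conditions, the minimum mean backlog for both classes is $(V+\sigma^2+o(1))/(2(C-R))$, where $V$ is the channel dispersion and $\sigma^2$ is the arrival variance.

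## I. Introduction

On a link that carries delay-sensitive traffic, bits wait for several reasons. They arrive in bursts, the channel fades, and the decoder needs time to overcome noise. Queueing theory usually accounts for the first two effects and coding theory for the third. Treating them together is a long-standing difficulty [2].

Hamidi-Sepehr, Chamberland and Pfister [1] address this difficulty for random block codes with retransmissions over finite-state channels. They bound the probability of decoding failure in a rare-transition regime, insert the bound into a Lindley equation, and optimize the block length and the code rate. They also conjecture that, when transitions are rare, performance should be similar without state information at the receiver. Their results describe the best member of one family of schemes. The question behind them is how short the queue can be when the code is unrestricted.

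Existing theory answers this question only in part. On an erasure channel with feedback, one repeats each bit until it is received, and the system is an ordinary queue. For noisy channels, it is common to assume that the server works at the capacity of the current state [3]. Dispersion theory [4]–[6] shows that a block code operating at a gap $\eta$ from capacity needs a length of order $V/\eta^2$. For a single message, variable-length feedback codes remove this penalty [7], but that analysis involves no queue.

Sahai [8] studies a steady stream with feedback and bounds the error exponent with respect to delay. He attains his bound on erasure channels and on symmetric channels with positive zero-error capacity. On generic channels, his scheme pays a non-negligible overhead. The codes closest to ours are causal versions of Horstein's scheme and posterior matching [9], [10]. Lalitha, Khina and Javidi [11] obtain a positive anytime exponent on the binary symmetric channel for a range of rates, with arrival times known to the decoder. Guo and Kostina [12] find the reliability function for a finite message that is revealed gradually. To our knowledge, the minimum mean backlog near capacity has not been determined even for the binary symmetric channel.

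This article shows that a noisy channel with output feedback behaves like a server whose work in each slot is the information density of that slot. The result covers channels with a known state and positive capacity in each state. It also covers binary symmetric channels with a hidden state and a conditional crossover probability bounded below one half.

- Theorem 1 bounds the backlog of every code from below by this queue, and Theorem 2 gives a code that tracks it. Both are non-asymptotic, hold for arbitrary arrival laws, and are accurate to logarithmic terms.
- Theorem 3 proves a queueing form of the conjecture in [1], for Gilbert-Elliott type channels with output feedback and crossover probabilities below one half.
- Theorem 4 gives the minimum mean backlog near capacity, for i.i.d. or periodic arrivals and under moment, mixing and reliability conditions. The answer is Kingman's formula, with the dispersion as the service variance. The backlog is thus of order $1/\eta$, whereas block lengths are of order $1/\eta^2$.

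Several ingredients are borrowed. The lower bound uses an information-spectrum change of measure [15]. The encoder follows the posterior matching principle, with randomization to make the match exact, as in [12]. Lemma 2 is in the spirit of the analyses of noisy bisection in [13], [14], and the counting step in Lemma 3 resembles the converse for channel resolvability [16]. Lemma 5 is Kingman's argument [17]. A related Lindley recursion, the information debt, appears in Martinian's work on streaming without feedback [19].

The main new point is that one encoder can handle an empty buffer, unknown arrival times, a hidden state and the confirmation of decoded bits, without reserving any channel uses for these tasks.

## II. Modeling and Information Density

Logarithms are in base two, and $x^n$ stands for $(x_1,\ldots,x_n)$. The input $X_n$, the output $Y_n$ and the state $S_n$ take values in finite sets $\mathcal X$, $\mathcal Y$ and $\mathcal S$. The states form a Markov chain with transition matrix $\mathbf P$, and $S_{n-1}$ governs channel use $n$.

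**Assumption 1.** The channel belongs to one of the following classes.

- **(K) Known state.** Given the past, $S_{n-1}=s$ and $X_n=x$, the output has law $P_s(\cdot|x)$. The next state $S_n$ is a component of $Y_n$, and its law $\mathbf P(s,\cdot)$ does not depend on $x$. Both terminals know $S_0$. Each channel $P_s$ has capacity $C_s>0$.
- **(H) Hidden state.** The alphabets are binary and $Y_n=X_n\oplus Z_n$. Given the states, the $Z_n$ are independent and equal one with probability $\varepsilon_{S_{n-1}}$. Neither terminal observes the states. There is $\bar\varepsilon<1/2$ such that $\Pr(Z_n=1|Z^{n-1})\le\bar\varepsilon$ for all $n$.

Class (K) with a single state consists of all discrete memoryless channels of positive capacity. We call a channel in (K) *factored* if its law has the form $\mathbf P(s,s')P'_s(y'|x)$ with $y=(y',s')$, as in [1].

The condition in (H) holds if every $\varepsilon_s<1/2$. It also holds for a stationary chain with positive transition probabilities if every $\varepsilon_s\le1/2$ and at least one inequality is strict. A channel is of *Gilbert-Elliott type* if it belongs to (H), or if it is a factored channel in (K) whose states are binary symmetric channels with $\varepsilon_s<1/2$.

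We write $\mathcal F_n$ for the $\sigma$-field generated by $Y^n$, together with $S_0$ in case (K).

In case (K), let $q_s$ be the capacity-achieving output law of $P_s$, and put
$$\phi(s,x)=C_s-D\big(P_s(\cdot|x)\,\|\,q_s\big).$$
By [18, Thm. 4.5.1], $\phi\ge0$. Moreover, the set $\Pi_s$ of capacity-achieving input laws consists of the laws that induce $q_s$ and are supported where $\phi(s,\cdot)=0$.

The *reference law* $q^{(n)}$ of the $n$th output is $q_{S_{n-1}}$ in case (K), and it is uniform in case (H). The *information density* of channel use $n$ is
$$\iota_n=\log\frac{P_{S_{n-1}}(Y_n|X_n)}{q^{(n)}(Y_n)}\quad\text{in (K)},\qquad \iota_n=1+\log P_{Z_n|Z^{n-1}}(Z_n|Z^{n-1})\quad\text{in (H)}.$$
We set $I(k,n]=\iota_{k+1}+\cdots+\iota_n$, and we fix an integer $\Gamma\ge1$ such that $\iota_n\le\Gamma$ always. On a Gilbert-Elliott type channel, $\iota_n$ depends only on the noise and the states, and not on the code.

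One more constant is needed. In case (K), fix an extreme point $\nu_s$ of $\Pi_s$. The laws $P_s(\cdot|x)$ with $x$ in the support of $\nu_s$ are linearly independent, because a linear relation would let us perturb $\nu_s$ in two opposite directions within $\Pi_s$. There are at least two of them, since $C_s>0$. A mixture $p$ of these laws that omits at least one of them therefore differs from $q_s$. By compactness, there is $\lambda<1$ such that
$$\sum_y\sqrt{p(y)q_s(y)}\le\lambda \tag{1}$$
for every $s$ and every such mixture. In case (H), we set $\lambda=(\sqrt{\bar\varepsilon}+\sqrt{1-\bar\varepsilon})/\sqrt2<1$.

A *channel constant* is a number that depends only on $|\mathcal X|$, $|\mathcal S|$, $\Gamma$ and $\lambda$. For factored channels, and in case (H) with all $\varepsilon_s<1/2$, such constants can be chosen independently of $\mathbf P$.

## III. Queueing Model

The data $B_1,B_2,\ldots$ are independent fair bits. Just before channel use $n$, a further $a_n$ of them reach the transmitter. We write $A_n=a_1+\cdots+a_n$ and $A_0=0$. The process $(a_n)$ has an arbitrary law on the nonnegative integers, and this law is known to the designer. The data, the arrival counts, the channel randomness and any randomness used by the code are mutually independent.

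A *code* chooses $X_n$ as a function of $a^n$, $B^{A_n}$, the information in $\mathcal F_{n-1}$, and private or shared randomness. By time $n$, the receiver has irrevocably released estimates of the first $L_n$ bits. It bases them on $\mathcal F_n$ and the shared randomness, and it does not observe the arrivals. Systems that feed back only acknowledgments computed from the outputs are special cases.

The *backlog* is the number of bits that have arrived and have not been released,
$$Q_n=(A_n-L_n)^+ .$$
A code is *$\epsilon$-reliable* if each bit is released with a wrong value with probability at most $\epsilon$. We denote by $e_{m,n}$ the number of bits with index in $(A_m,A_n]$ that have been released incorrectly by time $n$.

Let $\zeta(k,n]=A_n-A_k-I(k,n]$, and define
$$W_{m,n}=\max_{m\le k\le n}\zeta(k,n],\qquad W_n^\gamma=\max_{0\le k\le n}\big\{\zeta(k,n]+\gamma(n-k)\big\}.$$
The process $W_n=W_{0,n}$ solves the Lindley equation
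$$W_n=(W_{n-1}+a_n-\iota_n)^+,\qquad W_0=0. \tag{2}$$
We call it the *information queue*. The variable $W_{m,n}$ is the same queue emptied at time $m$, and $W_n^\gamma$ is the same queue with an extra load of $\gamma$ per slot. In particular, $W_n^\gamma\le W_n+\gamma n$.

**Theorem 1.** Under Assumption 1, there is a channel constant $c$ with the following property. Take any code, any $0\le m<n$ and any $\delta\in(0,1/2)$, and let $h=n-m$. With probability at least $1-\delta$,
$$Q_n\ge W_{m,n}-2e_{m,n}\log(4h)-c\log(h/\delta).$$

*Proof.* Put $t=\log\big(h(\Gamma h+2)/\delta\big)$ and $z=1/(4h)$, and fix $k\in[m,n)$. Condition on all arrival counts, all randomness of the code, $B^{A_k}$, $X^k$ and $\mathcal F_k$. The bits after position $A_k$ remain independent and fair.

Let $\tilde{\mathbb P}$ be the law under which the outputs at times $k+1,\ldots,n$ are drawn from the reference laws, independently of these bits. The true conditional law has density $2^{I(k,n]}$ with respect to $\tilde{\mathbb P}$. Hence
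$$\Pr\big(I(k,n]<-t\big)\le2^{-t}. \tag{3}$$

Extend the estimates released by time $n$ to an infinite sequence by appending zeros. Let $d_l$ be the number of its errors in positions $A_k+1,\ldots,A_k+l$. Under $\tilde{\mathbb P}$, these errors are independent fair coins. Therefore
$$\Lambda_l=z^{d_l}\Big(\frac{2}{1+z}\Big)^l,\qquad l\ge0,$$
is a nonnegative martingale with mean one. For each $i\in\{0,\ldots,\Gamma h\}$, the maximal inequality gives
$$\Pr\Big(I(k,n]\le i,\ \sup_l\Lambda_l\ge2^{i+t}\Big)\le2^i\,\tilde{\mathbb P}\Big(\sup_l\Lambda_l\ge2^{i+t}\Big)\le2^{-t}. \tag{4}$$
The events in (3) and (4), over all $k$ and $i$, have total probability at most $\delta$.

Suppose that none of them occurs. Take $i=\lceil I(k,n]^+\rceil$, so that $i\le I(k,n]+t+1$. Since $\log(1+z)\le1/(2h)$, every $l$ satisfies
$$l\le\Big(1+\frac1h\Big)\big(i+t+d_l\log(4h)\big)\le I(k,n]+3t+\Gamma+1+2d_l\log(4h).$$
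Now choose $l=(\min\{L_n,A_n\}-A_k)^+$. Then $d_l\le e_{m,n}$ and $Q_n\ge A_n-A_k-l$. Maximizing over $k$ gives the result, the case $k=n$ being trivial. ∎

## IV. A Code That Tracks the Information Queue

### A. Construction

We first place finite binary strings on the unit interval in such a way that every string precedes its extensions. For $w=(w_1,\ldots,w_l)$, let
$$\theta(w)=\sum_{i=1}^l(2w_i+1)4^{-i},\qquad J(w)=\big[\theta(w),\ \theta(w)+4^{-l}\big].$$
The intervals $J(w0)$ and $J(w1)$ are disjoint subsets of $J(w)$, and neither contains $\theta(w)$. Consequently, $\theta(w')\in J(w)$ if and only if $w$ is a prefix of $w'$. The transmitter represents the bits it has received by the point
$$\Theta_n=\theta(B^{A_n}),$$
which is nondecreasing in $n$.

Before channel use $n$, both terminals compute a distribution function $\Phi$ and an input law $\nu$.

- In case (K), $\Phi$ is the conditional distribution function of $\Theta_n$ given $\mathcal F_{n-1}$, and $\nu=\nu_{S_{n-1}}$.
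- In case (H), $\Phi$ gives each point $\theta$ a mass proportional to $\mathbb E[(1-2Z_n)\mathbf 1\{\Theta_n=\theta\}\,|\,\mathcal F_{n-1}]$, and $\nu$ is uniform.

In the second case, $\Theta_n$ and $Y^{n-1}$ are functions of $Z^{n-1}$ and of variables independent of the noise. By Assumption 1, the masses are therefore positive exactly where the posterior is positive. In effect, each hypothesis is weighted by how reliable it believes the channel to be.

List the support of $\nu$ as $x_1,\ldots,x_d$, and let $p_i=\nu(x_1)+\cdots+\nu(x_i)$, with $p_0=0$. The transmitter draws a private uniform variable $\omega_n\in(0,1)$. It sends $x_i$ when
$$p_{i-1}<\Phi(\Theta_n-)+\omega_n\big(\Phi(\Theta_n)-\Phi(\Theta_n-)\big)\le p_i. \tag{5}$$

The points $\inf\{\theta:\Phi(\theta)\ge p_i\}$, for $1\le i<d$, are called the *cuts* of time $n$. They are $\mathcal F_{n-1}$-measurable. If $\Theta_n$ lies strictly below the $i$th cut, the letter sent has index at most $i$. If it lies strictly above, the index almost surely exceeds $i$. Let $\chi_n(\theta)$ be the letter whose index is one plus the number of cuts below $\theta$, counted with multiplicity. Then $X_n=\chi_n(\Theta_n)$ whenever $\Theta_n$ is not a cut.

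We turn to the receiver. For $\delta<1/2$, the strings $w$ with $\Pr(\Theta_n\in J(w)|\mathcal F_n)\ge1-\delta$ form a finite chain that includes the empty string. Let $K_n(\delta)$ be the length of the longest one. The receiver releases bit $i$ at the first time that $K_n(\epsilon)\ge i$, and it reads the value from that string.

We call this scheme the *matching code*. Its encoder does not depend on $\epsilon$ or on a time horizon.

### B. Analysis

**Lemma 1.** Under the matching code, the following statements hold.

(a) Given $\mathcal F_{n-1}$, the output $Y_n$ has law $q^{(n)}$. In case (K), the input $X_n$ has law $\nu_{S_{n-1}}$.

(b) Fix a realization of $\mathcal F_{n-1}$. Let $G$ be an event of positive conditional probability that is determined by the data and the arrivals. Suppose that, on $G$, the point $\Theta_n$ lies strictly on one fixed side of the first cut. Then
$$\sum_y\sqrt{q^{(n)}(y)\Pr(Y_n=y\,|\,G,\mathcal F_{n-1})}\le\lambda .$$

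*Proof.* The middle term of (5) is uniform when $\Theta_n$ has distribution function $\Phi$. This proves (a) in case (K). In case (H), it shows that
$$\mathbb E[(1-2Z_n)X_n|\mathcal F_{n-1}]=\tfrac12\,\mathbb E[1-2Z_n|\mathcal F_{n-1}].$$
Since $Y_n=Z_n+(1-2Z_n)X_n$, the output is uniform.

Under the hypothesis of (b), the input avoids a fixed letter of the support on $G$. In case (K), the claim is then (1). In case (H), the input is constant on $G$, and the output differs from it with conditional probability at most $\bar\varepsilon$. ∎

The next lemma says that any correct guess of a prefix is soon confirmed. The transmitter need not know which guess is being tested.

**Lemma 2.** Let $w$ be an $\mathcal F_k$-measurable string, and let $\Delta\ge1$ and $\delta>0$. Then
$$\Pr\Big(\Theta_k\in J(w)\ \text{ and }\ \Pr\big(\Theta_{k+\Delta}\notin J(w)\,\big|\,\mathcal F_{k+\Delta}\big)>\delta\ \Big|\ \mathcal F_k\Big)\le\frac{(\Delta+1)\lambda^{\Delta/2}}{\delta}.$$

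*Proof.* Condition on $\mathcal F_k$ throughout, and let $E=\{\Theta_k\in J(w)\}$. On $E$, all later points $\Theta_j$ lie in $J(w)$. On $\{\Theta_{k+\Delta}\notin J(w)\}$, none of the points up to time $k+\Delta$ does. Split the latter event into $G_0,\ldots,G_\Delta$, according to the number of times $j\in(k,k+\Delta]$ at which $\Theta_j$ lies to the left of $J(w)$. Since $\Theta_j$ is nondecreasing, its side at each time is fixed on each $G_i$.

For any of these events $G$, write $p_j(G)=\Pr(G|\mathcal F_j)$. By Bayes' rule and Lemma 1(a),
$$\mathbb E\big[\sqrt{p_j(G)}\,\big|\,\mathcal F_{j-1}\big]=\sqrt{p_{j-1}(G)}\ \sum_y\sqrt{q^{(j)}(y)\Pr(Y_j=y|G,\mathcal F_{j-1})},$$
where both sides vanish if $p_{j-1}(G)=0$. The sum never exceeds one.

If the first cut of time $j$ lies outside $J(w)$, then Lemma 1(b) applies to $E$. If it lies inside, the lemma applies to every $G_i$. In either case, the Cauchy-Schwarz inequality yields
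$$\mathbb E\big[(p_j(E)p_j(G_i))^{1/4}\,\big|\,\mathcal F_{j-1}\big]\le\sqrt\lambda\,\big(p_{j-1}(E)p_{j-1}(G_i)\big)^{1/4}.$$
Iterating, and using $x\le x^{1/4}$ on $[0,1]$, we get $\mathbb E[p_{k+\Delta}(E)p_{k+\Delta}(G_i)]\le\lambda^{\Delta/2}$. The probability in the statement equals
$$\mathbb E\Big[p_{k+\Delta}(E)\,\mathbf 1\Big\{\sum_ip_{k+\Delta}(G_i)>\delta\Big\}\Big]\le\frac1\delta\sum_i\mathbb E\big[p_{k+\Delta}(E)p_{k+\Delta}(G_i)\big],$$
and the bound follows. ∎

It remains to produce a short list of guesses that contains a long correct prefix. The cuts supply this list. The outputs follow the reference law exactly, so they are unlikely to be explained well by any small family of strings. This forces the cuts to follow the data deep into the tree.

We write $\hat Q_n(\delta)=A_n-K_n(\delta)$. This quantity is nonincreasing in $\delta$. It satisfies $\hat Q_0(\delta)=0$ and $Q_n\le\hat Q_n(\epsilon)^+$.

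**Lemma 3.** There is a channel constant $c_1$ with the following property. Let $\delta\in(0,1/2)$ and $h=n-m\ge1$, and suppose that $m=0$ or $h\ge c_1\log(h/\delta)$. With probability at least $1-3\delta$,
$$\hat Q_n(\delta)\le\max\big\{\hat Q_m(\delta)+\zeta(m,n],\ W_{m,n}\big\}+c_1\log(h/\delta). \tag{6}$$

*Proof.* Put $\mu=3|\mathcal X|\Gamma h^2$ and $t=\log(\Gamma h^2\mu|\mathcal S|/\delta)$. Let $\Delta$ be the least positive integer with $\mu(\Delta+1)\lambda^{\Delta/2}\le\delta^2$. Choose $c_1$ so that, for all $h$ and $\delta$,
$$t+1+\Gamma\Delta\le c_1\log(h/\delta).$$
If $h\le\Delta$, the hypothesis forces $m=0$, and (6) follows from $A_n\le\zeta(0,n]+\Gamma h$. We may thus assume that $n'=n-\Delta$ exceeds $m$.

*The list.* Let $l_0=K_m(\delta)$, and let $w_0$ be the corresponding string. Mark $w_0$ at time $m$. At each time $j\in(m,n']$, mark every string $w$ with length in $[l_0,l_0+\Gamma h]$ such that $J(w)$ contains a cut of time $j$. A cut lies in at most one interval for each string length, so at most $\mu$ strings are marked. The strings marked by time $k$ are $\mathcal F_k$-measurable.

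*Three exceptional events.* The first is $\{\Theta_m\notin J(w_0)\}$. It has probability at most $\delta$.

To define the second, take $k\in[m,n']$ and a string $w'$, and write $\hat x_j=\chi_j(\theta(w'))$. Let
$$\Lambda_k(w')=\prod_{j=k+1}^{n'}\frac{P_{S_{j-1}}(Y_j|\hat x_j)}{q^{(j)}(Y_j)}$$
in case (K), and let
$$\Lambda_k(w')=2^{n'-k}\sum_{s\in\mathcal S}P_{Z_{k+1},\ldots,Z_{n'}|S_k}\big(Y_{k+1}\oplus\hat x_{k+1},\ldots,Y_{n'}\oplus\hat x_{n'}\,\big|\,s\big)$$
in case (H). Each $\hat x_j$ is $\mathcal F_{j-1}$-measurable, so Lemma 1(a) gives $\mathbb E[\Lambda_k(w')|\mathcal F_k]\le|\mathcal S|$. Moreover,
$$\Lambda_k(w')\ge2^{I(k,n']}\quad\text{if }X_j=\hat x_j\text{ for all }j\in(k,n']. \tag{7}$$
In case (H), this holds because the future noise is independent of $Z^k$ given $S_k$.

The second exceptional event is that $\Lambda_k(w')\ge2^{r+t}$ for some $k\in[m,n']$, some $1\le r\le\Gamma h$, and some $w'$ obtained by appending $r$ bits to a string marked by time $k$. Each marked string has $2^r$ such extensions. By Markov's inequality and a union bound, this event has probability at most $h\cdot\Gamma h\cdot\mu\,|\mathcal S|\,2^{-t}=\delta$.

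The third exceptional event is that the event of Lemma 2, with $k=n'$, occurs for some marked string. By the choice of $\Delta$, it has probability at most $\delta$.

From now on, assume that none of the three events occurs. In particular, $w_0=B^{l_0}$ and $A_m\ge l_0$.

*The list contains a long prefix.* Define
$$D=\min\Big\{l_0+I(m,n'],\ \min_{m\le k\le n'}\big(A_k+I(k,n']\big)\Big\}.$$
Then $D\le l_0+\Gamma h$ and $D\le A_{n'}$. Let $l^*$ be the largest length for which $B^{l^*}$ is marked. We claim that $l^*>D-t-1$.

This is clear if $l^*=l_0+\Gamma h$. Otherwise, put $l=l^*+1$. The interval $J(B^l)$ then contains no cut of any time in $(m,n']$.

Call a time $j\in(m,n']$ *starved* if $J(B^{A_j})$ contains a cut of time $j$. At a starved time we have $l_0\le A_j<l$, so $B^{A_j}$ is marked at that time. At any other time, the intervals $J(B^{A_j})$ and $J(B^l)$ are nested and both are free of the current cuts. Hence $X_j=\chi_j(\theta(B^l))$.

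Let $k$ be the last starved time, and let $a=A_k$. If no time is starved, let $k=m$ and $a=l_0$. In both cases, $B^a$ is marked by time $k$, we have $1\le l-a\le\Gamma h$, and (7) applies to $w'=B^l$. Since the second exceptional event does not occur, $I(k,n']<l-a+t$. Therefore
$$l>a+I(k,n']-t\ge D-t,$$
which proves the claim.

*The prefix is confirmed.* Let $l_1=\min\{l^*,A_{n'}\}$, so that $l_1>D-t-1$. Since $l_0\le l_1\le l^*$, the string $B^{l_1}$ is marked. Also, $\Theta_{n'}\in J(B^{l_1})$. The third exceptional event does not occur, so $K_n(\delta)\ge l_1$. Thus $\hat Q_n(\delta)\le A_n-D+t+1$. Substituting $I(k,n']\ge I(k,n]-\Gamma\Delta$ into the definition of $D$ gives (6). ∎

Applying this lemma on windows of increasing length gives a bound that is uniform in time.

**Theorem 2.** Under Assumption 1, the matching code with parameter $\epsilon\in(0,1/2)$ is $\epsilon$-reliable. Furthermore, there is a channel constant $c$ such that, for every arrival law, every $n\ge1$, every $\gamma\in(0,1/2]$ and every $\delta\in(0,\epsilon]$,
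$$\Pr\Big(Q_n>W_n^\gamma+c\log\frac1{\gamma\delta}\Big)\le\delta .$$

*Proof.* The event that bit $i$ is released at time $n$ belongs to $\mathcal F_n$. On that event, the posterior probability of error is at most $\epsilon$. Summing over $n$ proves reliability.

Let $b=\log(1/(\gamma\delta))$ and $h_0=\lceil c_2b/\gamma\rceil$. For $i\ge0$, define
$$\delta_i=2^{-i}\delta/6,\qquad g_i=c_1\log(2^ih_0/\delta_i)=c_1\big(2i+\log(6h_0/\delta)\big).$$
We have $\log(6h_0/\delta)\le b+\log(12c_2b)$. If $c_2$ is a large enough channel constant, it follows that
$$g_{i+1}\le\gamma2^ih_0\quad\text{for all }i\ge0. \tag{8}$$
Also, $g_0\le cb$ for some channel constant $c$.

Set $n_0=n$ and $n_{i+1}=(n_i-2^ih_0)^+$, stopping when zero is reached. Each window $(n_{i+1},n_i]$ either starts at zero or has length $2^ih_0\ge g_i$. Lemma 3 therefore applies to it with parameter $\delta_i$. Write $y_i=\hat Q_{n_i}(\delta_i)$. Outside an event of probability at most $\sum_i3\delta_i\le\delta$, every window satisfies
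$$y_i\le\max\big\{y_{i+1}+\zeta(n_{i+1},n_i],\ W_{n_{i+1},n_i}\big\}+g_i .$$
Here we used $\hat Q_{n_{i+1}}(\delta_i)\le y_{i+1}$.

We show by downward induction that $y_i\le W^\gamma_{n_i}+g_i$. For the window that starts at zero, this holds because $y_{i+1}=0$. For any other window, the induction hypothesis and (8) give
$$y_{i+1}+\zeta(n_{i+1},n_i]\le W^\gamma_{n_{i+1}}+\gamma(n_i-n_{i+1})+\zeta(n_{i+1},n_i]\le W^\gamma_{n_i},$$
which completes the step. Since $\delta_0\le\epsilon$, we conclude that $Q_n\le y_0^+\le W_n^\gamma+g_0$. ∎

## V. Stochastic Dominance and the Rare-Transition Regime

On a Gilbert-Elliott type channel, two codes can be run with the same arrivals, states and noise. They then share the same information queue. Combining Theorem 1 for $m=0$ with Theorem 2 for $\gamma=1/(2n)$ gives the following comparison.

**Corollary 1.** On a Gilbert-Elliott type channel, let $Q_n$ be the backlog of the matching code. Let $Q'_n$ and $e'_{0,n}$ belong to any other code. There is a channel constant $c$ such that, for every $n\ge1$ and $\delta\in(0,\epsilon]$, with probability at least $1-2\delta$,
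$$Q_n\le Q'_n+c\,(1+e'_{0,n})\log(n/\delta).$$
In particular, for every threshold $b$,
$$\Pr\big(Q_n>b+c\log(n/\delta)\big)\le\Pr(Q'_n>b)+\Pr(e'_{0,n}>0)+2\delta .$$

Thus one code nearly minimizes the overflow probability at all thresholds at once.

We now adopt the scaling of [1]. The laws of the individual states are fixed, and the transition matrix is $\mathbf P_N=\exp(\mathbf G/N)$ for a fixed generator $\mathbf G$. A fade lasts on the order of $N$ symbols. It creates a backlog of order $N$ whenever the load exceeds the capacity of the faded state. The fluid model of the link is the queue
$$W_n^{\mathrm{fl}}=\big(W^{\mathrm{fl}}_{n-1}+a_n-C_{S_{n-1}}\big)^+,\qquad W_0^{\mathrm{fl}}=0.$$
In case (H), $C_s$ denotes the capacity of the binary symmetric channel in state $s$.

**Theorem 3.** Consider a factored channel in (K), or a channel in (H) with all $\varepsilon_s<1/2$, whose transition matrix is $\mathbf P_N$ with $N\ge2$. Let $Q_n$ be the backlog of the matching code with $\epsilon=N^{-2}$. Fix $\tau\ge1$ and $\delta\in(0,1/2)$. There is a constant $c'$, independent of $N$, of the arrival law and of the competing code, such that each statement below holds with probability at least $1-\delta$, simultaneously for all $n\le\tau N$.

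(a) We have $Q_n\le W_n^{\mathrm{fl}}+c'\sqrt N$, and any given code satisfies $Q'_n\ge W_n^{\mathrm{fl}}-c'(\sqrt N+e'_{0,n}\log N)$.

(b) In case (H), let $Q'_n$ belong to any given code for which both terminals know the state causally. If it is run with the same arrivals, states and noise, then
$$Q_n\le Q'_n+c'(1+e'_{0,n})\log N .$$

*Proof.* Channel constants do not depend on $N$. Apply Theorems 1 and 2 with $m=0$, with $\gamma=1/(2\tau N)$, and with failure probability $\delta/(8\tau N^2)$ at each time. Outside an event of probability $\delta/4$, for all $n\le\tau N$, the matching code exceeds its information queue by at most $O(\log N)$. Likewise, the competing code falls below its own information queue by at most $O((1+e'_{0,n})\log N)$. It remains to compare information queues. We use the fact that two Lindley queues with the same arrivals differ by at most twice the largest difference between their cumulative services.

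For (b), the cumulative services with and without state information differ by
$$\Psi_n=\log\frac{P(Z^n|S_0,\ldots,S_{n-1})}{P(Z^n)}.$$
Since $\mathbb E\,2^{-\Psi_n}\le1$, a union bound gives $\Psi_n\ge-\log(4\tau N/\delta)$ for all $n\le\tau N$, except with probability $\delta/4$. In the other direction, keeping only the true state path in $P(Z^n)$ gives
$$\Psi_n\le-\log P(S_0,\ldots,S_{\lfloor\tau N\rfloor}).$$
The mean of the right side is the entropy of the state path, as in the elementary bound in [20]. Each row of $\mathbf P_N$ has off-diagonal mass $O(1/N)$, so this entropy is $O(\log N)$. By Markov's inequality, the right side is $O(\log N)$ except with probability $\delta/4$. This proves (b).

For (a) with a known state, the variables $\iota_n-C_{S_{n-1}}+\phi(S_{n-1},X_n)$ are martingale differences, bounded uniformly in $N$. By Doob's inequality, all their partial sums up to time $\tau N$ are $O(\sqrt N)$, except with probability $\delta/8$ for each of the two codes. The claim follows because $\phi\ge0$ for every code, while $\phi(S_{n-1},X_n)=0$ for the matching code. For a hidden state, we combine this estimate with the bounds on $\Psi_n$. ∎

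Part (a) shows that the fluid model is the fundamental limit at scale $N$. Part (b) confirms the conjecture of [1] in the present setting. The loss from not knowing the state is much smaller than the fluctuations caused by the noise itself.

## VI. The Heavy-Traffic Regime

We next fix the channel and let the load approach capacity. The mean backlog of a code is
$$\bar Q=\limsup_{T\to\infty}\frac1T\sum_{n<T}\mathbb EQ_n ,$$
and $\bar Q^*$ denotes its infimum over all $\epsilon$-reliable codes.

**Assumption 2.** In case (K), $\mathbf P$ is irreducible. In case (H), the chain is stationary and all entries of $\mathbf P$ are positive. The arrival rate is $R=C-\eta$, where $\eta>0$ and $C$ is defined below. Either $A_n=\lfloor nR\rfloor$, in which case we put $\sigma^2=0$, or the $a_n$ are i.i.d. with variance $\sigma^2$ and with a fourth moment that stays bounded as $\eta\to0$.

In case (H), the capacity and the dispersion are
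$$C=\lim_n\frac1n\mathbb E\,I(0,n],\qquad V=\lim_n\frac1n\operatorname{Var}I(0,n].$$
In case (K), let $\pi$ be the stationary law, and let $C=\sum_s\pi_sC_s$. Let $u$ solve the Poisson equation $u(s)=C_s-C+\sum_{s'}\mathbf P(s,s')u(s')$. Define
$$v(s,x)=\operatorname{Var}\big[\iota_n+u(S_n)\,\big|\,S_{n-1}=s,\ X_n=x\big],\qquad V=\sum_s\pi_s\min_{\nu\in\Pi_s}\sum_x\nu(x)v(s,x).$$
Each minimum is attained at an extreme point, which we use as $\nu_s$ in the matching code. For a memoryless channel, $V$ is the minimal dispersion of [4]. For factored and Gilbert-Elliott type channels, it has the form found in [5], [6].

Let $\mathcal G_n$ be generated by all data bits, the randomness of the code, and the arrivals, states and outputs up to time $n$. Two standard facts are needed.

**Lemma 4.** Under Assumptions 1 and 2, the limits above exist. For every code, we can write
$$\iota_n=C-\phi_n+M_n+u_{n-1}-u_n,$$
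where $\phi_n\ge0$, the variables $M_n$ and $u_n$ are $\mathcal G_n$-measurable and uniformly bounded, and $\mathbb E[M_n|\mathcal G_{n-1},a_n]=0$. In case (K), $\mathbb EM_n^2=\mathbb E\,v(S_{n-1},X_n)$.

Put $V_T=T^{-1}\sum_{n\le T}\mathbb EM_n^2$. Then $\phi_n=0$ and $V_T\to V$ for the matching code, and also for every code on a Gilbert-Elliott type channel.

*Proof.* See the appendix. ∎

**Lemma 5.** Let $\xi_n$ be martingale differences with $\xi_n\ge-\kappa$ and $\mathbb E\xi_n^4\le\kappa$. For $\eta\in(0,1)$, let $U_0=0$ and $U_n=(U_{n-1}+\xi_n-\eta)^+$. Put $s_h=h^{-1}\sum_{n\le h}\mathbb E\xi_n^2$. For $h\ge\eta^{-2}$,
$$\frac{s_h}{2\eta}-c_\kappa\Big(1+\frac{\log(2h\eta^2)}{h\eta^3}\Big)\le\frac1h\sum_{n<h}\mathbb EU_n\le\frac{s_h}{2\eta}+\frac\eta2 ,$$
where $c_\kappa$ depends only on $\kappa$.

*Proof.* See the appendix. ∎

**Theorem 4.** Under Assumptions 1 and 2, let $\eta\to0$ and $\epsilon\to0$ in such a way that $\epsilon\log(1/\epsilon)=o(\eta)$ and $\log(1/\epsilon)=o(1/\eta)$. Then
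$$\bar Q^*=\frac{V+\sigma^2+o(1)}{2(C-R)}, \tag{9}$$
and the matching code attains this value. On a Gilbert-Elliott type channel with $\epsilon\le\eta^3$, we have more precisely
$$\bar Q^*=\frac{V+\sigma^2}{2(C-R)}+O\Big(\log\frac1\epsilon\Big). \tag{10}$$

*Proof.* For periodic arrivals, replacing $a_n$ by $R$ changes every $\zeta(k,n]$ by at most one, so we make this replacement inside $\zeta$. By Lemma 4,
$$a_n-\iota_n=\xi_n-\eta+\phi_n+u_n-u_{n-1},\qquad \xi_n=a_n-R-M_n. \tag{11}$$
The $\xi_n$ satisfy the hypotheses of Lemma 5 with a constant $\kappa$ independent of $\eta$ and of the code. Moreover, $\mathbb E\xi_n^2=\sigma^2+\mathbb EM_n^2$.

*Upper bound.* Use the matching code, and take $\gamma=\eta^2$. Integrating the tail bound of Theorem 2 gives
$$\mathbb EQ_n\le\mathbb EW_n^\gamma+O\big(\log(1/(\eta\epsilon))\big).$$
Since $\phi_n=0$, equation (11) shows that $W_n^\gamma$ is within a constant of the queue in Lemma 5, with $\eta-\eta^2$ in place of $\eta$. Letting $h\to\infty$ in that lemma, we obtain
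$$\bar Q\le\frac{V+\sigma^2}{2\eta}+O\Big(\log\frac1{\eta\epsilon}\Big). \tag{12}$$

*Lower bound.* Take any $\epsilon$-reliable code with $\bar Q<\infty$. Divide time into blocks of length $h\ge\eta^{-2}$, and let $m$ denote the start of the block that contains $n$. Apply Theorem 1 with $\delta=h^{-2}$. Since $\mathbb EW_{m,n}^2=O(h^2)$, the exceptional event contributes $O(1)$ by the Cauchy-Schwarz inequality. Hence
$$\mathbb EQ_n\ge\mathbb EW_{m,n}-O\big((1+\mathbb Ee_{m,n})\log h\big).$$

The expected number of wrongly released bits among the first $A_T$ is at most
$$\lceil2RT\rceil\epsilon+\mathbb E(A_T-2RT)^+=2RT\epsilon+o(T).$$
Each such bit is counted in $e_{m,n}$ for at most $h$ values of $n$. Also, by (11) and $\phi_n\ge0$, the variable $W_{m,n}$ is at least the queue of Lemma 5 started at time $m$, less a constant. As $T\to\infty$, it follows that
$$\frac1T\sum_{n<T}\mathbb EQ_n\ge\frac{V_T+\sigma^2}{2\eta}-O\Big(\frac{\log(2h\eta^2)}{h\eta^3}+(1+h\epsilon)\log h\Big)-o(1). \tag{13}$$

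On a Gilbert-Elliott type channel, $V_T\to V$. Choosing $h=\lceil\eta^{-3}\rceil$ in (13), and using (12), proves (10).

For a general channel in (K), we must show that a code cannot lower $V_T$ appreciably through its choice of inputs. Since $\bar Q<\infty$, there is a sequence $T\to\infty$ along which $\mathbb EQ_T$ is bounded. Along this sequence, the expected fraction of the first $\lfloor RT\rfloor$ bits that are wrong or unreleased at time $T$ is at most $\epsilon+o(1)$. Fano's inequality for individual bits and the chain rule give
$$\lfloor RT\rfloor\big(1-H_2(\epsilon+o(1))\big)\le\sum_{n\le T}\mathrm I(X_n;Y_n|S_{n-1}),$$
where $H_2$ is the binary entropy and $\mathrm I$ is mutual information.

Pass to a subsequence along which the time-averaged law of $(S_{n-1},X_n)$ converges, say to $\pi_s\bar\nu_s(x)$. By the concavity of mutual information,
$$\sum_s\pi_s\,\mathrm I(\bar\nu_s,P_s)\ge R\big(1-H_2(\epsilon)\big).$$
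The right side tends to $C$ as $\eta,\epsilon\to0$. By compactness, the distance from each $\bar\nu_s$ to $\Pi_s$ then tends to zero, uniformly over codes. Therefore, along the subsequence,
$$\lim_TV_T=\sum_{s,x}\pi_s\bar\nu_s(x)v(s,x)\ge V-o(1).$$

Finally, for either class, take $h=\lceil\beta\eta^{-2}\rceil$ in (13), with $\beta\ge1$ fixed. The hypotheses imply $\epsilon\log(1/\eta)=o(\eta)$, so
$$\eta\bar Q^*\ge\frac{V+\sigma^2}2-O\Big(\frac{\log(2\beta)}\beta\Big)-o(1).$$
Letting $\beta\to\infty$ and using (12) proves (9). ∎

As an illustration, consider the two-state channel evaluated in [1], with the state known. Its crossover probabilities are $0.01$ and $0.1$, and its transition probabilities are $\mathbf P(1,2)=0.0533$ and $\mathbf P(2,1)=0.08$. Then $C\approx0.764$ and
$$V=\sum_s\pi_s\varepsilon_s(1-\varepsilon_s)\log^2\frac{1-\varepsilon_s}{\varepsilon_s}+\pi_1\pi_2(C_1-C_2)^2\Big(\frac2{\mathbf P(1,2)+\mathbf P(2,1)}-1\Big)\approx0.62+0.51 .$$
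For periodic arrivals, the minimum mean backlog is asymptotically about $0.56/\eta$ bits. The fluid model retains only the second term of $V$ and predicts $0.25/\eta$. On this channel, more than half of the unavoidable backlog near capacity is due to noise.

## VII. Conclusion

For the channels of Assumption 1 with output feedback, the joint problem of coding and queueing reduces to the Lindley equation (2), up to logarithmic terms. This reduction identifies the optimal backlog in the rare-transition regime, and it bounds the value of state information on Gilbert-Elliott type channels. It also gives the dispersion an operational meaning as the variance of a server in heavy traffic.

Some questions remain open. The matching code uses full output feedback, and we do not know how closely acknowledgments alone can approach its backlog. Hidden states are treated only for binary symmetric channels. Finally, the constants in the logarithmic terms have not been optimized, and the cost of computing the posterior has not been considered.

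## VIII. Appendix

### A. Proof of Lemma 4

In case (K), take $u_n=u(S_n)$ and $\phi_n=\phi(S_{n-1},X_n)$. The Poisson equation gives
$$\mathbb E[\iota_n+u_n\,|\,\mathcal G_{n-1},a_n]=C-\phi_n+u_{n-1}.$$
Thus $M_n$ is centered and has conditional variance $v(S_{n-1},X_n)$. It is bounded because the alphabets are finite.

For the matching code, Lemma 1(a) gives $\phi_n=0$. The same lemma and the Cesàro convergence of the state law to $\pi$ give $V_T\to V$. For binary symmetric states, $\phi$ vanishes and $v(s,x)$ does not depend on $x$, so these conclusions hold for every code.

In case (H), let $p>0$ be the smallest entry of $\mathbf P$. The predictive probability of $Z_j=0$ is at least $1/2$, and that of $Z_j=1$ is at least $p\max_s\varepsilon_s$. Hence $\iota_j$ is bounded; if all $\varepsilon_s$ vanish, it is constant.

Given $Z_{j-d},\ldots,Z_{j-1}$, the states $S_{j-d-1},\ldots,S_{j-1}$ form a Markov chain. Each of its kernels is proportional to $\mathbf P(s,s')f(s')$ for some $f\ge0$, and so it contracts total variation by a factor $1-p$. Conditioning also on earlier noise symbols changes only the initial law of this chain. For $j>d$, it follows that $\iota_j$ is within $O((1-p)^d)$ of a bounded function of $Z_{j-d},\ldots,Z_j$ that does not depend on $j$.

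Combine this approximation with the geometric ergodicity of the states. First, $\mathbb E\iota_j$ converges geometrically to a limit $C$. Second, the covariances of $\iota_j$ and $\iota_{j+d}$ converge as $j\to\infty$ and decay geometrically in $d$, uniformly in $j$. Hence $V$ exists. Third, taking $d=\lfloor(j-n)/2\rfloor$ shows that $\mathbb E[\iota_j|\mathcal G_n]-C$ decays geometrically in $j-n$.

The variables
$$u_n=\sum_{j>n}\big(\mathbb E[\iota_j|\mathcal G_n]-C\big),\qquad M_n=\iota_n-C+u_n-u_{n-1}$$
are therefore uniformly bounded. They depend only on the states and the noise, and $M_n$ is a martingale difference. Since $I(0,T]-TC-\sum_{n\le T}M_n$ is bounded, $V_T\to V$. ∎

### B. Proof of Lemma 5

Write $U_n=U_{n-1}+\xi_n-\eta+r_n$, where $0\le r_n\le\kappa+1$ and $r_nU_n=0$. Then $U_n^2+r_n^2=(U_{n-1}+\xi_n-\eta)^2$. Taking expectations and summing over $n\le h$, we get
$$2\eta\sum_{n<h}\mathbb EU_n=hs_h+h\eta^2-\mathbb EU_h^2-\sum_{n\le h}\mathbb Er_n^2 .$$
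The upper bound is immediate. For the lower bound, note that
$$\sum_{n\le h}\mathbb Er_n^2\le(\kappa+1)\sum_{n\le h}\mathbb Er_n=(\kappa+1)(\mathbb EU_h+\eta h).$$
Since $\mathbb EU_h\le1+\mathbb EU_h^2$, it suffices to show that $\mathbb EU_h^2=O(\eta^{-2}\log(2h\eta^2))$.

Let $\Sigma(g)$ be the largest value of $|\xi_{h-j+1}+\cdots+\xi_h|$ over $j\le\min\{g,h\}$. Each such sum is a difference of two partial sums of a martingale with at most $g$ steps. The inequalities of Doob and Burkholder therefore give $\mathbb E\Sigma(g)^4=O(g^2)$.

Put $g_i=2^i\lceil\eta^{-2}\rceil$. Since $U_h=\max_{0\le j\le h}(\xi_{h-j+1}+\cdots+\xi_h-\eta j)$, we have
$$U_h^2\le\Sigma(g_0)^2+\sum_{i:\,g_i<h}\big((\Sigma(g_{i+1})-\eta g_i)^+\big)^2\le\Sigma(g_0)^2+\sum_{i:\,g_i<h}\frac{\Sigma(g_{i+1})^4}{(\eta g_i)^2}.$$
Every term has mean $O(\eta^{-2})$, and there are $O(\log(2h\eta^2))$ terms. ∎
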